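# ON THE ASYMPTOTIC EXTREMALITY OF WHITE NOISE FOR THE CANONICAL CORRELATION COEFFICIENTS BETWEEN THE PAST AND THE FUTURE OF A HIGH-DIMENSIONAL GAUSSIAN TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the canonical correlation coefficients between $L$ past and $L$ future values of an $M$-dimensional stationary complex Gaussian series, estimated from $N$ samples, when $M\to\infty$ and $ML/N\to c\in(0,1)$. The spectral density is bounded above and below and satisfies a weak continuity condition, but is otherwise arbitrary. We prove that white noise asymptotically minimizes the Pillai, logarithmic Wilks, Hotelling–Lawley and Roy statistics, as well as an infinite-dimensional cone of linear statistics. It does not minimize every quantile. We also characterize the series of this class that produce the same limit distribution as white noise, and deduce which alternatives the associated whiteness tests detect at a fixed threshold.

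***Index Terms*—** Canonical correlations, coloured noise, Wachter distribution, extremal inequalities, whiteness tests

## 1. INTRODUCTION

Let $(y_n)_{n\in\mathbb Z}$ be a zero mean stationary circular complex Gaussian series of dimension $M$. Its autocovariances are $R_l=\mathbb E\,y_{n+l}y_n^*$ and its spectral density is $S(\nu)=\sum_lR_le^{-2i\pi l\nu}$. Put $d=ML$, and let $W_p$ and $W_f$ be the $d\times N$ block Hankel matrices whose $n$-th columns are
$$N^{-1/2}(y_n^T,\dots,y_{n+L-1}^T)^T\quad\text{and}\quad N^{-1/2}(y_{n+L}^T,\dots,y_{n+2L-1}^T)^T .$$
The estimated canonical correlation coefficients between past and future are the singular values of
$$\Sigma=(W_fW_f^*)^{-1/2}W_fW_p^*(W_pW_p^*)^{-1/2}.$$
We write $\hat\mu_N$ for the empirical distribution of their squares.

Tieplova, Loubaton and Pastur [13] showed that if $y$ is white, $L$ is fixed and $c_N=d/N\to c\in(0,1)$, then $\hat\mu_N$ converges almost surely to the Wachter distribution [14]
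$$d\mu_c(\lambda)=\frac{\sqrt{\lambda(4c(1-c)-\lambda)_+}}{2\pi c\,\lambda(1-\lambda)}\,d\lambda+\Big(2-\frac1c\Big)_+\delta_1 .\tag{1}$$
They proposed to test uncorrelatedness by comparing $\hat\mu_N$, or only its mean, with $\mu_c$. This raises a converse question. *Can the past and the future of a coloured series look less correlated than those of white noise, and which series look exactly as correlated?*

The true coefficients do not settle the matter. Colouring a series also changes the size and the geometry of the estimation error, as has been known for a scalar correlation since Bartlett [3]. We shall see that a series whose true coefficients all vanish may fail to produce $\mu_c$, and that a coloured series may have a smaller first quartile than white noise. Nevertheless, under assumptions (A1) and (A2) below, none of the four classical criteria of multivariate analysis can asymptotically fall below its white noise value. Moreover, if the mean of $\hat\mu_N$ attains its white noise value, then the whole limit distribution is $\mu_c$. This happens exactly when an explicit functional of $S$ tends to zero.

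The closest earlier work is that of Tieplova and Loubaton [12]. They treat white noise plus a signal of fixed state dimension, for fixed $L$, so that the limit remains $\mu_c$ and only finitely many outliers appear. Finite rank alternatives for independent samples are studied in [2], and other time series that lead to Wachter distributions, in connection with cointegration, in [10] and [5]. For independent samples, it is classical that the null hypothesis minimizes the power of the usual tests [1, 11]. Those proofs condition on one of the two data matrices, which is of no help here because $W_p$ determines almost all of $W_f$. We know of no earlier comparison with $\mu_c$ for spectral densities that differ from a constant in full rank.

Our proofs use standard resolvent equations for matrices with independent columns [7, 15], and a variational expression of the log-determinant (see [7], and [9] for isotropic block Wishart matrices). Estimating such an expression with a test matrix is an idea from operator scaling [6]. The new part is a set of sharp inequalities that follow from these equations without solving them.

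## 2. THE MAIN RESULTS

The law of $y$ and the integers $M$ and $L$ may depend on $N$. We assume that $M\to\infty$ and $c_N\to c\in(0,1)$, with no other restriction on $L$, and that:

**(A1)** $aI\le S(\nu)\le bI$ for constants $0<a\le b$.

**(A2)** $M^{-1}\sum_{l\ge1}\min(l/N,1)\,\|R_l\|_F^2\to0$.

Condition (A2) holds, for instance, if $\|R_l\|$ is bounded by a fixed square summable sequence.

For $x\le1$, put $\varphi_x(\lambda)=-x^{-1}\log(1-x\lambda)$, with $\varphi_0(\lambda)=\lambda$. Let $\mathcal F$ be the cone of functions $\int\varphi_x\,dm(x)$, where $m$ is a positive $\sigma$-finite measure on $(-\infty,1]$. By Loewner's theorem [4], $\mathcal F$ contains every $\varphi$ with $\varphi(0+)=0$ such that $\lambda\varphi'(\lambda)$ is nonnegative and operator monotone on $(0,1)$. Examples are $\lambda$ (Pillai), $-\log(1-\lambda)$ (Wilks), $\lambda^p$ for $0<p\le1$, $\arcsin\sqrt\lambda$ and $\operatorname{artanh}\sqrt\lambda$.

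**Theorem 1.** *Under (A1) and (A2), the following hold almost surely.*

*(i) For every $\varphi\in\mathcal F$, $\ \liminf\int\varphi\,d\hat\mu_N\ge\int\varphi\,d\mu_c$.*

*(ii) (Hotelling–Lawley.) $\liminf\int\frac{\lambda}{1-\lambda}\,d\hat\mu_N\ge\int\frac{\lambda}{1-\lambda}\,d\mu_c$. The right side is $c/(1-2c)$ if $c<1/2$, and $+\infty$ otherwise.*

*(iii) (Roy.) Let $\lambda_+=4c(1-c)$ if $c<1/2$, and $\lambda_+=1$ otherwise. Then $\liminf\hat\mu_N((z,1])>0$ for every $z<\lambda_+$. In particular, $\liminf\|\Sigma\|^2\ge\lambda_+$.*

To describe the case of equality, put $e(\nu)=(1,e^{2i\pi\nu},\dots,e^{2i\pi(L-1)\nu})^T$ and $C(\nu)=e(\nu)e(\nu)^*\otimes S(\nu)$. The covariance of the past and its cross-covariance with the future are
$$R_p=\int_0^1C(\nu)\,d\nu,\qquad R_{fp}=\int_0^1e^{2i\pi L\nu}C(\nu)\,d\nu .$$
Define
$$\kappa(\nu)=\frac1d\operatorname{Tr}R_p^{-1}C(\nu),\qquad \Delta_N=\frac1d\|R_{fp}\|_F^2+\Big(\int_0^1|\kappa(\nu)-1|\,d\nu\Big)^2 .$$
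The first term of $\Delta_N$ is comparable to the mean square of the true coefficients. The function $\kappa$ has integral 1 and gives the leverage of each frequency. The second term therefore measures how unevenly the frequencies are used.

**Theorem 2.** *Under (A1) and (A2), there is a constant $K$, depending only on $a,b,c$, such that almost surely*
$$\liminf\Big(\int\lambda\,d\hat\mu_N-c-\frac{\Delta_N}K\Big)\ge0 .\tag{2}$$
*Moreover, the following are equivalent:*

*(i) $\Delta_N\to0$;*

*(ii) $\hat\mu_N\to\mu_c$ weakly almost surely;*

*(iii) $\int\lambda\,d\hat\mu_N\to c$ almost surely.*

Condition (i) is made explicit in Section 4. We also show there that Theorem 1 does not extend to all increasing functions.

## 3. PROOFS

### 3.1. Background and reduction to independent columns.

We use a regularization parameter $\epsilon>0$. The symbol $o(\cdot)$ refers to $N\to\infty$ with $\epsilon$ fixed. The symbol $o_*(1)$ denotes a quantity $r$ with $\lim_{\epsilon\to0}\limsup_N|r|=0$, and $o_*(d)=d\,o_*(1)$. Constants $K$ do not depend on $N$ or $j$. Unless stated otherwise, they may depend on $\epsilon$ and the other fixed parameters. We write $\operatorname{av}=N^{-1}\sum_{j=1}^N$, and $\|\cdot\|_1$ is the trace norm.

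Real and imaginary parts of matrices are taken in the Hermitian sense. If $Z=\alpha+i\beta$ with $\alpha>0$, then
$$\operatorname{Re}Z^{-1}=Z^{-1}\alpha Z^{-*}=(\alpha+\beta\alpha^{-1}\beta)^{-1},\qquad \operatorname{Im}Z^{-1}=-\alpha^{-1}\beta\operatorname{Re}Z^{-1}.\tag{3}$$
For $2\times2$ matrices, we put $\operatorname{tr}=\frac12\operatorname{Tr}$, and $\delta(Y)=\sqrt{\det Y}$ when $Y\ge0$. Recall that $\delta(Y+Y')\ge\delta(Y)+\delta(Y')$ and $\delta(Y)\delta(Y')\le\operatorname{tr}YY'$.

Let $S^{(n)}(\nu)=\sum_{|l|<n}(1-|l|/n)R_le^{-2i\pi l\nu}$ be the Fejér mean of $S$. Put $S_j=S^{(N)}(j/N)$, which lies between $aI$ and $bI$. Let $\xi_1,\dots,\xi_N$ be independent and uniform on the sphere of radius $\sqrt M$ in $\mathbb C^M$. Define
$$x_j=N^{-1/2}e(j/N)\otimes S_j^{1/2}\xi_j,\qquad X=(x_1,\dots,x_N),\qquad u_j=e^{2i\pi Lj/N},\qquad U=\operatorname{diag}(u_j).$$
Put $C_j=\mathbb Ex_jx_j^*$, $C=\sum C_j$ and $\kappa_j=c_N^{-1}\operatorname{Tr}C_jC^{-1}$. Since $\operatorname{av}e(j/N)e(j/N)^*=I$, we have
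$$\begin{gathered}aI\le C\le bI,\qquad \|C_j\|\le b/M,\qquad \operatorname{Tr}C_j\ge ac_N,\\ \|x_j\|^2\le b,\qquad \|XX^*\|\le bM,\qquad \mathbb E(XX^*)^2\le2b^2I.\end{gathered}\tag{4}$$
Finally, let $\Sigma_0=(XX^*)^{-1/2}XUX^*(XX^*)^{-1/2}$, and let $\mu_N$ be the expected empirical eigenvalue distribution of $\Sigma_0\Sigma_0^*$.

**Lemma 1.** *(a) $\epsilon\,\mathbb E\operatorname{Tr}(\epsilon+XX^*)^{-1}=o_*(d)$.*

*(b) Almost surely, $\hat\mu_N-\mu_N\to0$ weakly.*

*(c) $\Delta_N=d^{-1}\|\sum u_jC_j\|_F^2+(\operatorname{av}|\kappa_j-1|)^2+o(1)$.*

*Proof.* We first prove (a) with $W_p$ in place of $X$. Write $y$ as the sum of a white noise of covariance $aI$ and an independent series. Correspondingly, $W_p=W'+W''$. By the Cauchy–Binet formula,
$$\zeta\mapsto\log\det\big(\epsilon+(W'+\zeta W'')(W'+\zeta W'')^*\big)$$
is subharmonic. The law of $W''$ is invariant under multiplication by a phase. Hence $\mathbb E\log\det(\epsilon+W_pW_p^*)\ge\mathbb E\log\det(\epsilon+W'W'^*)$.

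By [8], the eigenvalue distribution of $W'W'^*/a$ converges almost surely to the Marchenko–Pastur law of parameter $c$ whenever $M\to\infty$ and $c_N\to c$. The last expectation is therefore at least $d\log(a(1-\sqrt c)^2)-o(d)$. Since $\mathbb E\operatorname{Tr}W_pW_p^*\le bd$, the expected proportion of eigenvalues of $W_pW_p^*$ below $\sqrt\epsilon$ is $O(1/|\log\epsilon|)+o(1)$. This gives (a) for $W_p$, and by stationarity for $W_f$.

Next, let $\mathbf T$ be the covariance matrix of $(y_1,\dots,y_N)$, and let $\mathbf T'$ be its block diagonal part in the Fourier basis. The blocks of $\mathbf T'$ are the $S_j$, and
$$\|\mathbf T-\mathbf T'\|_F^2=\sum_{l=1}^{N-1}\frac{l(N-l)}N\|R_l-R_{l-N}\|_F^2\le4\sum_{l=1}^{N-1}l\|R_l\|_F^2=o(MN).$$
Both matrices are at least $aI$, so their square roots satisfy the same estimate. We may thus couple $y$ with an $N$-periodic Gaussian series of covariance $\mathbf T'$, with total squared error $o(MN)$ in expectation over one period. Normalizing the standard Gaussian vectors in its Fourier coefficients to length $\sqrt M$ adds an error $O(N)$.

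The normalized Hankel matrices of the resulting series are $XF$ and $XUF$, where $F$ is the unitary Fourier matrix. Each sample occurs at most $L$ times in each matrix, and the $2L-1$ samples beyond $N$ contribute $O(L)$. Therefore
$$\mathbb E\|W_p-XF\|_F^2+\mathbb E\|W_f-XUF\|_F^2=o(d).\tag{5}$$
All these matrices have rank $d$ almost surely. Indeed, one $d\times d$ minor is a nonzero polynomial in the Gaussian samples, as is seen by taking the $m$-th component to be an impulse at time $mL$. Rescaling the columns of $X$ does not change its rank.

Let $P(W)$ be the projection on the row space of $W$, and let $P_\epsilon(W)=W^*(\epsilon+WW^*)^{-1}W$. The map $P_\epsilon$ is Lipschitz for the Frobenius norm, and for $W$ of rank $d$,
$$\|P(W)-P_\epsilon(W)\|_F^2\le d-\operatorname{Tr}P_\epsilon(W)=\epsilon\operatorname{Tr}(\epsilon+WW^*)^{-1}.$$
Thus (5) transfers (a) to $X$.

The coefficients are the $d$ largest singular values of $P(W_f)P(W_p)$. By Mirsky's inequality, replacing $P$ by $P_\epsilon$ changes the expected empirical mean of any Lipschitz function of them by $o_*(1)$, in both models. By (5), the regularized expectations of the two models differ by $o(1)$. Finally, the regularized means and $d^{-1}\operatorname{Tr}P_\epsilon(W_i)$, $i=p,f$, are $K(MN)^{-1/2}$-Lipschitz functions of the samples. Gaussian concentration and the Borel–Cantelli lemma give (b).

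For (c), let $j(\nu)$ be the index with $j/N-1/N<\nu\le j/N$. Parseval's identity, applied to $S-S^{(N)}$ and to the derivative of $S^{(N)}$, and (A2) give $\int\|S(\nu)-S_{j(\nu)}\|_F^2\,d\nu=o(M)$. Also $\|e(\nu)-e(j(\nu)/N)\|\le K\sqrt L/M$. Hence
$$\int\|C(\nu)-NC_{j(\nu)}\|_1\,d\nu=o(d).$$
It follows that $R_p-C$ and $R_{fp}-\sum u_jC_j$, which are bounded in norm, have trace norm $o(d)$. It also follows that $\int|\kappa(\nu)-\kappa_{j(\nu)}|\,d\nu\to0$. ∎

By (b) and lower semicontinuity, it suffices to prove the inequalities of Theorem 1 for each weak limit point $\mu$ of $(\mu_N)$.

### 3.2. The resolvent equations.

Put $X_j=I_2\otimes x_j$ and $V=I_2\otimes XX^*$. For a $2d\times2d$ matrix $\Gamma$ with $d\times d$ blocks $\Gamma_{kl}$, let
$$\Psi_j(\Gamma)=(\operatorname{Tr}C_j\Gamma_{kl})_{k,l=1,2}.$$
The map $\Psi_j$ is completely positive, and $\operatorname{Tr}(\tau\otimes C_j)\Gamma=\operatorname{Tr}\tau\Psi_j(\Gamma)$ for every $2\times2$ matrix $\tau$.

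**Lemma 2.** *Let $B_j$ be bounded deterministic $2\times2$ matrices, $H=\sum X_jB_jX_j^*$ and $G=(\omega+H)^{-1}$. Suppose either that $\operatorname{Re}B_j\ge0$ and $\omega>0$, or that $B_j=B_j^*$ and $\operatorname{Im}\omega\neq0$. Put*
$$\bar G=\mathbb EG,\qquad g_j=\Psi_j(\bar G),\qquad q_j=\mathbb EX_j^*GX_j,\qquad \tau_j=B_j-B_jq_jB_j .$$
*Then $\mathbb E\|X_j^*GX_j-q_j\|^2\le K/M$, and*
$$\|(1+g_jB_j)q_j-g_j\|\le\frac K{\sqrt M},\qquad \Big\|\bar G\Big(\omega+\sum\tau_j\otimes C_j\Big)-I\Big\|_1\le\frac{Kd}{\sqrt M}.\tag{6}$$

*Proof.* Let $G_j$ be the resolvent with the $j$-th term removed. Put $\hat g_j=X_j^*G_jX_j$ and $\hat q_j=X_j^*GX_j$. All these matrices are bounded deterministically.

The inequality $\operatorname{Var}(\xi_j^*Y\xi_j)\le\|Y\|_F^2$ shows that, for bounded $Z$ independent of $x_j$,
$$\mathbb E|x_j^*Zx_j-\operatorname{Tr}C_jZ|^2\le K/M.\tag{7}$$
Since $G-G_j$ has rank at most 2, $\|\Psi_j(G)-\Psi_j(G_j)\|\le K/M$. An entry of $\Psi_j(G)$ has the form $\operatorname{Tr}AG$ with $\|A\|_F^2\le K/M$. The Poincaré inequality on the product of spheres bounds its variance by
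$$\frac KM\sum_k\mathbb E\big(\|GAGX_k\|_F^2+\|X_k^*GAG\|_F^2\big)\le\frac KM\,\mathbb E\|V\|\,\|A\|_F^2\le\frac KM .$$
Together these estimates give $\mathbb E\|\hat g_j-g_j\|^2\le K/M$.

The resolvent identity gives $GX_j=G_jX_j(1-B_j\hat q_j)$ and
$$\hat q_j=\hat g_j(1-B_j\hat q_j)=(1-\hat q_jB_j)\hat g_j .$$
If primes denote an independent copy, then $\hat q_j-\hat q_j'=(1-\hat q_jB_j)(\hat g_j-\hat g'_j)(1-B_j\hat q_j')$. This proves the variance bound. Taking expectations in $(1+\hat g_jB_j)\hat q_j=\hat g_j$ then proves the first part of (6).

Finally,
$$I=\omega\bar G+\sum_j\mathbb E\,G_jX_j(B_j-B_j\hat q_jB_j)X_j^* .$$
Replace $\hat q_j$ by $q_j$, integrate over $x_j$, and replace $G_j$ by $G$. Each term changes by at most $K/\sqrt M$ in trace norm. ∎

The test matrices will be built from the geometric mean $A\#B$ of positive matrices [4]. It is monotone, $\det(A\#B)^2=\det A\det B$, and $(\operatorname{Tr}C_j(A\#B))^2\le\operatorname{Tr}C_jA\,\operatorname{Tr}C_jB$. For a $2d\times2d$ matrix $\Gamma>0$, put
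$$\Gamma^\flat=\Gamma_{11}\,\#\,(\Gamma_{22}-\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12}).$$
Its eigenvalues lie between the extreme eigenvalues of $\Gamma$, and
$$(\det\Gamma^\flat)^2=\det\Gamma,\qquad 2\operatorname{Tr}\Gamma^\flat\le\operatorname{Tr}\Gamma,\qquad \operatorname{Tr}C_j\Gamma^\flat\le\delta(\Psi_j(\Gamma)).\tag{8}$$
The last bound follows from the Cauchy–Schwarz inequality $|\operatorname{Tr}C_j\Gamma_{12}|^2\le\operatorname{Tr}C_j\Gamma_{11}\operatorname{Tr}C_j\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12}$.

We also introduce
$$\sigma_j=\begin{pmatrix}0&u_j\\ \bar u_j&0\end{pmatrix},\qquad \mathbf\Sigma=\begin{pmatrix}0&\Sigma_0\\ \Sigma_0^*&0\end{pmatrix}.$$
Then $\sum X_j\sigma_jX_j^*=V^{1/2}\mathbf\Sigma V^{1/2}$, and the eigenvalues of $\mathbf\Sigma$ are the singular values of $\Sigma_0$, taken with both signs.

### 3.3. Proof of Theorem 1 (i).

For $h>0$, put $\ell_h(\lambda)=\log(\lambda+(1-\lambda)h^2)$. Let $t=t(h)$ be the positive root of $ct^2+(1-2c)ht=1-c$, and let $\Lambda=(1-c)^2+2c(1-c)ht+c^2t^2$. The equation for $t$ gives
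$$\Lambda=t\big((1-c)h+ct\big),\qquad \Lambda\,(t^2-2ht+1)=t^2(1-h^2).\tag{9}$$
We claim that
$$w(h):=\int\ell_h\,d\mu_c=c^{-1}\log\Lambda-2\log t .$$
Both sides vanish at $h=1$. Direct integration of (1) shows that the left side has derivative
$$\frac{4(1-c)}{h+\sqrt{(1-2c)^2h^2+4c(1-c)}}=\frac{2(1-c)}{(1-c)h+ct}.$$
By (9), the right side is stationary in $t$ and has the same derivative.

Now $\ell_h=2\log h-x\varphi_x$ with $x=1-h^{-2}$. It therefore suffices to prove
$$\int\ell_h\,d\mu\le w(h)\quad(h>1),\qquad \int\ell_h\,d\mu\ge w(h)\quad(h<1).\tag{10}$$
The values $x=0$ and $x=1$ follow by passing to the limit, and general $\varphi\in\mathcal F$ by Tonelli's theorem.

Take $B_j=h+\sqrt{h^2-1}\,\sigma_j$, where the root is $i\sqrt{1-h^2}$ if $h<1$. Then $\det B_j=1$ and $\operatorname{Re}B_j>0$. Let $\bar G_h=\mathbb E(\epsilon+H)^{-1}$. For $\operatorname{Re}\Gamma>0$, define
$$T_h(\Gamma)=\sum_j(B_j^{-1}+\Psi_j(\Gamma))^{-1}\otimes C_j,$$
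$$\Phi_h(\Gamma)=\sum_j\log|\det(1+B_j\Psi_j(\Gamma))|+\epsilon\operatorname{Re}\operatorname{Tr}\Gamma-\log|\det\Gamma|-2d .$$
The differential of $\Phi_h$ is $\operatorname{Re}\operatorname{Tr}[(\epsilon+T_h(\Gamma)-\Gamma^{-1})\,d\Gamma]$.

**Lemma 3.** *The matrices $\bar G_h$ and $(\operatorname{Re}\bar G_h)^{-1}$ are bounded, and*
$$\|\epsilon+T_h(\bar G_h)-\bar G_h^{-1}\|_1=o(d),\qquad \epsilon\operatorname{Tr}\operatorname{Re}\bar G_h=o_*(d),\tag{11}$$
$$d\int\ell_h\,d\mu_N=\Phi_h(\bar G_h)-\Phi_1(\bar G_1)+o_*(d).\tag{12}$$
*If $h\ge1$ and $\Gamma,\Gamma'>0$, then*
$$\Phi_h(\Gamma')\ge\Phi_h(\Gamma)-\|\epsilon+T_h(\Gamma)-\Gamma^{-1}\|_1\,\|\Gamma\|\,\|\log(\Gamma^{-1/2}\Gamma'\Gamma^{-1/2})\| .\tag{13}$$

*Proof.* By (3), with a constant $K_h$ depending only on $h$,
$$K_h^{-1}(\epsilon+V)^{-1}\le\operatorname{Re}G\le K_h(\epsilon+V)^{-1},\qquad \pm\operatorname{Im}G\le K_h\operatorname{Re}G .\tag{14}$$
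Jensen's inequality gives $\mathbb E(\epsilon+V)^{-1}\ge(\epsilon+b)^{-1}$, which proves the bounds. The matrix $(B_j^{-1}+g_j)^{-1}$ is bounded, and by (6) it differs from $\tau_j$ by $O(M^{-1/2})$. So (11) follows from (6) and Lemma 1(a).

By (11), the derivatives in $\epsilon$ of $\Phi_h(\bar G_h)$ and of $\mathbb E\log|\det(\epsilon+H)|$ differ by $o(d)$, uniformly on compact subsets of $(0,\infty)$. For large $\epsilon$, both functions equal $2d\log\epsilon+O(d/\epsilon)$, uniformly in $N$. This is because $\mathbb E\|H\|_1=O(d)$, $\|\epsilon\bar G_h-I\|_1=O(d/\epsilon)$, and $(\epsilon\bar G_h)^{-1}$ stays bounded. Hence the two functions differ by $o(d)$ for each $\epsilon$.

Put $E=\epsilon(\epsilon+V)^{-1}$ and $\mathbf B=h+\sqrt{h^2-1}\,\mathbf\Sigma$. Then
$$\frac{\det(\epsilon+H)}{\det(\epsilon+V)}=\det\big(E+(1-E)^{1/2}\mathbf B(1-E)^{1/2}\big).$$
The matrix on the right and $\mathbf B$ have real parts at least $K_h^{-1}$, and they differ by at most $K_h\operatorname{Tr}E$ in trace norm. Since $\mathbb E\log\det\mathbf B=d\int\ell_h\,d\mu_N$, Lemma 1(a) gives (12).

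For (13), let $Y$ be Hermitian. By the Cauchy–Binet formula, $\det(B_j^{-1}+\Psi_j(\Gamma^{1/2}e^{sY}\Gamma^{1/2}))$ is a sum of exponentials of $s$ with nonnegative coefficients. Thus $s\mapsto\Phi_h(\Gamma^{1/2}e^{sY}\Gamma^{1/2})$ is convex, and (13) is its tangent inequality. ∎

**The case $h>1$.** We have $\bar G_1=I_2\otimes\bar Q$, where $\bar Q=\mathbb E(\epsilon+XX^*)^{-1}$. Put
$$\pi_j=\frac{\operatorname{Tr}C_j\bar Q}{1+\operatorname{Tr}C_j\bar Q}.$$
Multiplying (11) by $\bar G_1$ and taking the trace gives $\operatorname{av}\pi_j=c+o_*(1)$. By (11) and (13), $\Phi_h(\bar G_h)\le\Phi_h(t\bar G_1)+o(d)$. Moreover,
$$\Phi_h(t\bar G_1)-\Phi_1(\bar G_1)=\sum_j\log\det(1-\pi_j+t\pi_jB_j)-2d\log t+o_*(d).$$
The summand is a concave function of $\pi_j$ that does not depend on $u_j$, and it equals $\log\Lambda$ at $\pi_j=c$. Jensen's inequality and (12) prove the first part of (10).

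**The case $h<1$.** Here $\bar G_h$ is not Hermitian and $\Phi_h$ has no minimum property. Instead, we use $\bar G_h$ to build a test matrix for $\Phi_1$.

Put $s=\sqrt{1-h^2}$ and write $\bar G_h=A+iA'$. Let $\tilde A=(\operatorname{Re}\bar G_h^{-1})^{-1}$. By (3) and (14), $A\le\tilde A\le(1+K_h^2)A$ and $\det A\det\tilde A=|\det\bar G_h|^2$. Write
$$B_j^{-1}+g_j=\alpha_j+i\beta_j,\qquad \alpha_j=h+\Psi_j(A),\qquad \beta_j=v_j-s\sigma_j,\qquad v_j=\Psi_j(A').$$
In this paragraph $\tau_j$ denotes the exact inverse $(\alpha_j+i\beta_j)^{-1}$. Define
$$r_j=|\det\tau_j|^{1/2},\qquad k_j=r_j\big[\delta(\Psi_j(A))\,\delta(\Psi_j(\tilde A))\big]^{1/2},\qquad r=\operatorname{av}r_j,\qquad k=\operatorname{av}k_j .$$

Use the test matrix $\Gamma=t^{-1}I_2\otimes(A^\flat\#\tilde A^\flat)$. By (8),
$$\det\Gamma=t^{-2d}|\det\bar G_h|,\qquad \Psi_j(\Gamma)\le\frac{k_j}{tr_j}I_2,\qquad \epsilon\operatorname{Tr}\Gamma=o_*(d).$$
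By (11) and (13), $\Phi_1(\bar G_1)\le\Phi_1(\Gamma)+o(d)$. Therefore
$$\begin{aligned}\Phi_h(\bar G_h)-\Phi_1(\bar G_1)&\ge-2\sum_j\log(r_j+k_j/t)-2d\log t-o_*(d)\\&\ge-N\log\big[(r+k/t)^2\big]-2d\log t-o_*(d).\end{aligned}\tag{15}$$
It remains to show that $(r+k/t)^2\le1/\Lambda+o_*(1)$. We bound $k$ and $r$ in terms of
$$p=\frac{hr^2}{\operatorname{av}\operatorname{tr}\operatorname{Re}\tau_j}>0 .$$

*Bound on $k$.* By (3), $\delta(\operatorname{Re}\tau_j)=r_j^2\delta(\alpha_j)$. Hence
$$k_j^2=\frac{\delta(\Psi_j(A))}{\delta(\alpha_j)}\cdot\delta(\operatorname{Re}\tau_j)\,\delta(\Psi_j(\tilde A)).$$
The first factor is at most $1-h/\delta(\alpha_j)\le1-hr_j^2/\operatorname{tr}\operatorname{Re}\tau_j$. By Cauchy–Schwarz, its average is at most $1-p$. In particular, $p\le1$. The second factor is at most $\operatorname{tr}[\operatorname{Re}\tau_j\,\Psi_j(\tilde A)]$. By (11), its average is at most $c+o(1)$. A second use of Cauchy–Schwarz gives
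$$k^2\le c(1-p)+o(1).\tag{16}$$

*Bound on $r$.* On Hermitian $2\times2$ matrices, consider the scalar product $\langle Y,Y'\rangle_j=\operatorname{Re}\operatorname{Tr}(Y\alpha_j^{-1}Y'\operatorname{Re}\tau_j)$. By (3), $\operatorname{Tr}(Y\operatorname{Im}\tau_j)=-\langle Y,\beta_j\rangle_j$. Complete positivity gives
$$\Psi_j(A'A^{-1}A')\ge v_j\Psi_j(A)^{-1}v_j\ge v_j\alpha_j^{-1}v_j .$$
Using in turn (11), (3) and (11) again, we obtain
$$\begin{aligned}\sum_j\langle v_j,v_j\rangle_j&\le\operatorname{Tr}\big(A'A^{-1}A'\operatorname{Re}\bar G_h^{-1}\big)+o(d)\\&=-\operatorname{Tr}\big(A'\operatorname{Im}\bar G_h^{-1}\big)+o(d)=\sum_j\langle v_j,\beta_j\rangle_j+o(d).\end{aligned}$$
Since $v_j-\beta_j=s\sigma_j$, this says that $\sum\langle v_j,\sigma_j\rangle_j\le o(d)$. Also $\langle\sigma_j,\sigma_j\rangle_j\ge2\delta(\operatorname{Re}\tau_j)/\delta(\alpha_j)=2r_j^2$. Consequently
$$\operatorname{av}\operatorname{tr}(\sigma_j\operatorname{Im}\tau_j)=\tfrac12\operatorname{av}\big(s\langle\sigma_j,\sigma_j\rangle_j-\langle\sigma_j,v_j\rangle_j\big)\ge sr^2-o(1).$$
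Now multiply (11) by $\bar G_h$, take the real part of the trace, and use $\tau_jg_j=1-\tau_jB_j^{-1}$. This gives
$$h\operatorname{av}\operatorname{tr}\operatorname{Re}\tau_j+s\operatorname{av}\operatorname{tr}(\sigma_j\operatorname{Im}\tau_j)=1-c+o_*(1).$$
The last two displays imply
$$r^2\big(h^2/p+1-h^2\big)\le1-c+o_*(1).\tag{17}$$

*Conclusion.* By Cauchy–Schwarz, (16) and (17),
$$\Big(r+\frac kt\Big)^2\le\frac{r^2}{1-c}+\frac{k^2}{ct^2}\le\frac p{h^2+(1-h^2)p}+\frac{1-p}{t^2}+o_*(1).$$
The function of $p$ on the right is concave on the half-line where $h^2+(1-h^2)p>0$. It is stationary where $h^2+(1-h^2)p=ht$. Its maximum is therefore $(t^2-2ht+1)/(t^2(1-h^2))$, which equals $1/\Lambda$ by (9). With (12) and (15), this proves the second part of (10). ∎

### 3.4. Proof of Theorem 1 (ii) and (iii).

Both statements follow from the next result.

**Proposition 1.** *Let $\mu$ be a limit point of $(\mu_N)$ and let $z\in(0,1]$. Suppose that $\mu([z,1])=0$ and $J=\int\frac\lambda{z-\lambda}\,d\mu<\infty$. Then $c<1/2$, and there is $P\in(0,cJ]$ such that*
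$$(c+P)^2\le zP(1+P).\tag{18}$$

Indeed, for $z=1$, (18) gives $J\ge P/c\ge c/(1-2c)$, which is (ii). For (iii), use the identity
$$(c+P)^2-4c(1-c)P(1+P)=(c-(1-2c)P)^2 .$$
It shows that if some $z\le1$ lies strictly above the support of $\mu$, then $c<1/2$ and $z\ge4c(1-c)$. So the support of $\mu$ reaches $\lambda_+$.

*Proof.* We work along a subsequence on which $\mu_N\to\mu$. Put $s=\sqrt z$, $\beta=1-z$, $B_j=s+\sigma_j$ and $\mathbf B=s+\mathbf\Sigma$. Then $H=V^{1/2}\mathbf BV^{1/2}$. Let $\mathbf B_+$ be the positive part of $\mathbf B$, and let $H^+=V^{1/2}\mathbf B_+V^{1/2}$. We have $0\le H^+\le2V$, and the expected rank of $H^+-H$ is $o(d)$.

Define $\bar G,g_j,q_j,\tau_j$ as in Lemma 2, but from $G^+=(\epsilon+H^+)^{-1}$. We claim that
$$\operatorname{av}\|(1+g_jB_j)q_j-g_j\|\to0,\qquad \Big\|\epsilon+\sum\tau_j\otimes C_j-\bar G^{-1}\Big\|_1=o(d).\tag{19}$$
To see this, apply Lemma 2 with $\omega=\epsilon+i\eta$. Replacing $H$ by $H^+$ changes the resolvent by a bounded matrix $Y$ with $\mathbb E\|Y\|_1=o(d)$ and $\mathbb E\|Y\|_F^2=o(d)$. We have
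$$\sum_j\|\Psi_j(Y)\|\le K\|Y\|_1,\qquad \sum_j\|X_j^*YX_j\|\le K\|V\|_F\|Y\|_F .$$
By (4), $g_j$ and $q_j$ thus change by $o(1)$ on average. Removing $i\eta$ then changes the resolvent by at most $\eta/\epsilon^2$ in norm, and from this point all bounds are uniform in $\eta$. Let $N\to\infty$ and then $\eta\to0$. Since $(\epsilon+2b)^{-1}\le\bar G\le\epsilon^{-1}$, we obtain (19).

We also have $\epsilon\operatorname{Tr}\bar G=o_*(d)$. Indeed, the number of eigenvalues of $H^+$ below $\sqrt\epsilon$ is at most the total number of eigenvalues of $V$ and of $\mathbf B_+$ below $\epsilon^{1/4}$. Its expectation is $o_*(d)$, by Lemma 1(a) and because $\mu([z,1])=0$.

The matrices $g_j$ and $g_j^{-1}$ are positive and bounded, and $q_j\ge0$ is bounded. By (19), all indices but $o(N)$ satisfy $(g_j^{-1}+B_j)q_j=1+o(1)$, uniformly. Call these indices good. The others contribute $o(1)$ to the averages of $\tau_j$, $\tau_jg_j$ and $q_j$ used below.

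For a good index, $g_j^{-1}+B_j\ge K^{-1}$, so $D_j=\det(1+g_jB_j)\ge K^{-1}$. Up to $o(1)$, we have $q_j=(1+g_jB_j)^{-1}g_j$ and $\tau_j=B_j(1+g_jB_j)^{-1}$. Since $\operatorname{tr}B_j=s$ and $\det B_j=-\beta$, the $2\times2$ inversion formula gives, up to $o(1)$,
$$1-\operatorname{Tr}\tau_jg_j=\frac{1+\beta\det g_j}{D_j},\qquad \operatorname{tr}\tau_j=\frac{s-\beta\operatorname{tr}g_j}{D_j},\qquad \operatorname{tr}q_j=\frac{\operatorname{tr}g_j+s\det g_j}{D_j}.\tag{20}$$
Put $w_j=\operatorname{Tr}C_j\bar G^\flat$, so that $w_j\le\delta(g_j)\le\operatorname{tr}g_j$ by (8). For $n=0,1,2$, put
$$P_n=\frac1N\sum_{j\text{ good}}\frac{w_j^n}{D_j}.$$
Each identity in (20) yields one inequality between these moments.

First, testing (19) against $\bar G$ gives $\operatorname{av}\operatorname{Tr}\tau_jg_j=2c+o_*(1)$. Hence
$$P_0+\beta P_2\le1-2c+o_*(1).\tag{21}$$

Second, test (19) against $I_2\otimes\bar G^\flat$. This matrix has the same determinant as $\bar G$, so $\operatorname{Tr}\bar G^{-1}(I_2\otimes\bar G^\flat)\ge2d$ by the arithmetic–geometric mean inequality. Thus $\operatorname{av}w_j\operatorname{tr}\tau_j\ge c-o_*(1)$, and
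$$sP_1-\beta P_2\ge c-o_*(1).\tag{22}$$

Third, $\sum\operatorname{Tr}q_j=\mathbb E\operatorname{Tr}(\epsilon V^{-1}+\mathbf B_+)^{-1}$. The ordered eigenvalues of this inverse are at most the reciprocals of those of $\mathbf B_+$, and the sum of their squares is at most $\epsilon^{-2}\|V\|_F^2$. Apply the bound $x\le\min(x,n)+x^2/n$ to each eigenvalue, and let $N\to\infty$ and then $n\to\infty$. We obtain
$$P_1+sP_2\le c\int\frac s{z-\lambda}\,d\mu+o(1)=\frac{c(1+J)}s+o(1).\tag{23}$$

By (21) and (23), the $P_n$ remain bounded as $N\to\infty$ and then $\epsilon\to0$. We may therefore pass to limits, which satisfy (21)–(23) without error terms, as well as $P_1^2\le P_0P_2$. By (22), $P_1>0$. Hence $P_0,P_2>0$, and $c<1/2$ by (21). With $P=P_2$,
$$(c+\beta P)^2\le zP_1^2\le zP(1-2c-\beta P),$$
which rearranges to (18). Finally, (22) and (23) give $c+P\le sP_1+zP\le c(1+J)$. ∎

### 3.5. Proof of Theorem 2.

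Put $Q=(\epsilon+XX^*)^{-1}$ and $Y=XUX^*$. Keep the numbers $\pi_j$ of Section 3.3, and set
$$v=\operatorname{av}(\pi_j-c)^2,\qquad \Omega=\sum_j(1-\pi_j)^2u_jC_j .$$
Replacing $P(X)$ by $P_\epsilon(X)$ gives $d\int\lambda\,d\mu_N=\mathbb E\operatorname{Tr}QYQY^*+o_*(d)$.

Let $Q_j$ and $Y_j$ be obtained by removing $x_j$. Then $Qx_j=(1-p_j)Q_jx_j$, where $p_j=x_j^*Qx_j$. By Lemma 2, $\mathbb E(p_j-\pi_j)^2\le K/M$. The matrices $Q_jY_j^*Q_j$ and $QY^*Q$ have norm at most $1/\epsilon$ and differ by a matrix of bounded rank. Using (7), we obtain
$$\begin{aligned}\mathbb E\operatorname{Tr}QYQY^*&=\sum_j\mathbb E\big[p_j^2+u_j(1-p_j)^2x_j^*Q_jY_j^*Q_jx_j\big]\\&=\sum_j\pi_j^2+\mathbb E\operatorname{Tr}Q\Omega QY^*+o(d).\end{aligned}$$
Expanding $Y^*$ in the same way replaces it by $\Omega^*$. Since $\operatorname{av}\pi_j=c+o_*(1)$,
$$\int\lambda\,d\mu_N=c+\frac vc+\frac1d\,\mathbb E\operatorname{Tr}Q\Omega Q\Omega^*+o_*(1).\tag{24}$$

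Until (2) is proved, $K$ depends only on $a,b,c$, and $\epsilon\le1$. By Cauchy–Schwarz,
$$\begin{aligned}\|\Omega\|_F^4&\le\mathbb E\operatorname{Tr}Q\Omega Q\Omega^*\cdot\mathbb E\operatorname{Tr}Q^{-1}\Omega Q^{-1}\Omega^*\\&\le\mathbb E\operatorname{Tr}Q\Omega Q\Omega^*\cdot\|\mathbb EQ^{-2}\|\,\|\Omega\|_F^2 .\end{aligned}$$
By (4), $\|\mathbb EQ^{-2}\|\le K$. So (24) gives
$$v+d^{-1}\|\Omega\|_F^2\le K\Big(\int\lambda\,d\mu_N-c\Big)+o_*(1).$$
It remains to bound $\Delta_N$ by the left side.

For any scalars $t_j$, (4) implies $\|\sum t_jC_j\|_F^2\le b^2\sum|t_j|^2$. Comparing $\Omega$ with $(1-c)^2\sum u_jC_j$, we get
$$\Big\|\sum u_jC_j\Big\|_F^2\le K\big(\|\Omega\|_F^2+dv\big).$$
Put $Q_0=((1-c)C)^{-1}$ and $E=\bar Q^{-1}-Q_0^{-1}$. For $h=1$, (11) says that $\bar Q^{-1}$ equals $\epsilon+\sum(1-\pi_j)C_j$ up to a matrix of bounded norm and of trace norm $o(d)$. Hence $\|E\|_F^2\le Kdv+o_*(d)$.

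By convexity of the inverse, $\bar Q\ge Q_0-Q_0EQ_0$. Therefore
$$\frac{\pi_j}{1-\pi_j}\ge\frac{c_N\kappa_j}{1-c}-e_j,\qquad e_j=\operatorname{Tr}C_jQ_0EQ_0,\qquad \operatorname{av}|e_j|\le\frac{K\|E\|_F}{\sqrt d}.$$
Since $\kappa_j\le b/a$, it follows that $(\kappa_j-1)_+\le K(|\pi_j-c|+|e_j|)+o(1)$. Since $\operatorname{av}\kappa_j=1$, we conclude that $(\operatorname{av}|\kappa_j-1|)^2\le Kv+o_*(1)$. Lemma 1 now gives (2).

Clearly (ii) implies (iii), and (2) shows that (iii) implies (i). Assume (i), and fix $h\ge1$. Put
$$\Gamma_h=\frac t{1-c}\,I_2\otimes C^{-1},\qquad g=\frac{ct}{1-c}.$$
By Lemma 1(c), $\operatorname{av}\|\Psi_j(\Gamma_h)-gI_2\|\to0$ and $\|\sum\sigma_j\otimes C_j\|_1=o(d)$. By (9), $(B_j^{-1}+g)^{-1}$ is the sum of $(1-c)/t$ and a fixed multiple of $\sigma_j$. Consequently $\|T_h(\Gamma_h)-\Gamma_h^{-1}\|_1=o(d)$.

Apply (13) in both directions between $\Gamma_h$ and $\bar G_h$. The errors are $o(d)$ and $O(d\epsilon|\log\epsilon|)+o(d)$, so $\Phi_h(\bar G_h)=\Phi_h(\Gamma_h)+o_*(d)$. Direct substitution gives
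$$\Phi_h(\Gamma_h)-\Phi_1(\Gamma_1)=N\log\Lambda-2d\log t+o_*(d).$$
By (12), every limit point $\mu$ satisfies $\int\ell_h\,d\mu=w(h)$ for all $h>1$. Expanding in powers of $1-h^{-2}$ shows that $\mu$ and $\mu_c$ have the same moments. This proves (ii). ∎

## 4. APPLICATION TO UNCORRELATEDNESS TESTING

Within the class (A1)–(A2), Theorem 2 shows that the mean test of [13] can be made one-sided. Suppose that whiteness is rejected when $d^{-1}\operatorname{Tr}\Sigma\Sigma^*-c$ exceeds a fixed threshold $\eta>0$. The level tends to 0, and the power tends to 1 whenever $\liminf\Delta_N>K\eta$. Conversely, if $\Delta_N\to0$, every distance between $\hat\mu_N$ and $\mu_c$ that metrizes weak convergence tends to 0. At this order, the whole histogram detects no more alternatives than its mean.

The next result identifies the undetected series. The coefficients are invariant under $y_n\mapsto R_0^{-1/2}y_n$, so we take $R_0=I$.

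**Corollary 1.** *Assume (A1), (A2) and $R_0=I$.*

*(a) If $L$ is fixed, then $\hat\mu_N\to\mu_c$ almost surely if and only if*
$$\frac1M\sum_{l=1}^{2L-1}\|R_l\|_F^2\to0\qquad\text{and}\qquad\sum_{l\ge1}\Big|\frac1M\operatorname{Tr}R_l\Big|^2\to0 .$$

*(b) If $M^{-1}\sum_{l\ge1}\min(l/L,1)\|R_l\|_F^2\to0$, then $\hat\mu_N\to\mu_c$ almost surely.*

*Proof.* We have $\|R_{fp}\|_F^2=\sum_{l=1}^{2L-1}\min(l,2L-l)\|R_l\|_F^2$.

In (a), the first condition therefore says that the first term of $\Delta_N$ tends to 0. It implies $\|R_p-I\|_F^2=o(d)$, and hence $\kappa(\nu)=M^{-1}\operatorname{Tr}S(\nu)+o(1)$ uniformly. These functions are bounded, so their convergence to 1 in $L^1$ and in $L^2$ are equivalent. Parseval's identity gives the second condition.

In (b), the first term of $\Delta_N$ tends to 0 directly. The isometry $Z=L^{-1/2}e(\nu)\otimes I_M$ satisfies $Z^*R_p^{-1}Z\ge(Z^*R_pZ)^{-1}=S^{(L)}(\nu)^{-1}$. Thus
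$$\kappa(\nu)\ge\frac1M\operatorname{Tr}S(\nu)S^{(L)}(\nu)^{-1}\ge1-\frac{\|S(\nu)-S^{(L)}(\nu)\|_F}{a\sqrt M}.$$
The last fraction tends to 0 in $L^2$, and $\int\kappa=1$. Hence $\int|\kappa-1|\to0$. ∎

Part (a) shows that the test responds to all lags, but beyond lag $2L-1$ only through their traces. Take $S(\nu)=(1+\alpha\cos4\pi L\nu)I$ with $0<\alpha<1$. Then $R_1=\dots=R_{2L-1}=0$, so the hypothesis $H_0$ of [13, Section 4] holds and all true coefficients vanish. Yet $\Delta_N=(2\alpha/\pi)^2$, and $\hat\mu_N$ does not converge to $\mu_c$. Calibration by $\mu_c$ thus requires more than $H_0$. If the sign of $\alpha$ is reversed on half of the components, every component is still coloured, but $\Delta_N=0$.

Part (b) applies whenever $L\to\infty$ and $\|R_l\|$ is bounded by a fixed square summable sequence. The autoregressive alternatives simulated in [13] are of this kind. They move the limit distribution for every fixed $L$, but not when $L$ and $M$ both tend to infinity. This is consistent with the loss of power reported there as $L$ increases.

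Finally, some restriction on the statistic is necessary in Theorem 1.

**Proposition 2.** *For every sufficiently small $c$, there are series satisfying (A1) and (A2) with $L=1$, and a number $z>0$, such that every limit point $\mu$ of $(\mu_N)$ satisfies $\mu([0,z])\ge1/4>\mu_c([0,z])$.*

*Proof.* Take $M=2m$, a small $\rho>0$, and
$$S(\nu)=\begin{pmatrix}f_+(\nu)&\rho e^{2i\pi\nu}\\ \rho e^{-2i\pi\nu}&f_-(\nu)\end{pmatrix}\otimes I_m,\qquad f_\pm(\nu)=1\pm(1-2\rho)\operatorname{sign}(\cos4\pi\nu).$$
Then $\rho I\le S\le2I$, $R_0=I$ and $f_+f_-\le4\rho$ almost everywhere. The only nonzero block of $R_1$ is its $(2,1)$ block $\rho I_m$.

In this proof $K$ is an absolute constant. The Hanson–Wright inequality and a net argument show that, with probability tending to 1, the matrices $W_pW_p^*-I$, $W_fW_f^*-I$ and $W_fW_p^*-R_1$ have norm at most $K\sqrt c$. Let $E_{kl}$ be the blocks of $W_fW_p^*$. For small $c$, this matrix is the sum of a matrix of rank $m$ and a matrix whose only nonzero block is
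$$E_{12}-E_{11}E_{21}^{-1}E_{22},\qquad\text{where}\quad\|E_{11}E_{21}^{-1}E_{22}\|\le Kc/\rho .$$
Wick's formula gives
$$\mathbb E\|E_{12}\|_F^2=\frac{m^2}N\Big(\int f_+f_-+o(1)\Big)\le m\,(2\rho c+o(1)).$$
Let $c$ be small enough in terms of $\rho$. By Markov's inequality, for large $N$ and with probability at least $1/3$, the $m$ smallest eigenvalues of $\Sigma\Sigma^*$ have average at most $6\rho c$. On that event, $\hat\mu_N([0,12\rho c])\ge1/4$. By Lemma 1(b), every limit point satisfies the same bound. On the other hand, (1) gives $\mu_c([0,12\rho c])\le K\sqrt\rho$. It suffices to fix $\rho$ small and take $z=12\rho c$. ∎

## 5. CONCLUDING REMARKS

Theorem 1 and Proposition 2 leave a gap. We have not proved that white noise minimizes $\int\varphi\,d\mu$ for every increasing $\varphi$ such that $\varphi(e^x)$ is convex. That statement would contain all three parts of Theorem 1. The results of Section 4 concern fixed thresholds, and alternatives with $\Delta_N\to0$ may still be detectable at the scale of the fluctuations. Extensions to non-Gaussian linear processes and to spectral densities with zeros also remain open.
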